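# Short integer probing vectors are persistently exciting for nonsmooth functions of bounded aperture

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finite difference methods for nonsmooth minimization use probing signals that are persistently exciting in a generalized sense. We ask how many directions a rank-one signal needs in order to excite every locally Lipschitz function on $\mathbb R^n$ whose generalized gradients have aperture at most $\alpha$ at nonstationary points. For each fixed $\alpha\in[\pi/2,\pi)$ the number is exponential in $n$, and we determine the base to within a factor $2\sqrt2$. For these apertures the integer vectors of length at most $62\sqrt n/\cos^2(\alpha/2)$ always suffice, and the order $\sqrt n$ cannot be reduced.

## 1 Introduction

### 1.1 Background

Teel [18] showed that a locally Lipschitz, regular function can be minimized with one finite difference per step, provided the probing vector satisfies a generalized persistency of excitation (GPE) condition. The condition asks that, at each nonstationary point, the signal spend some time in directions orthogonal to no element of the generalized gradient. With no information about the function, this takes infinitely many directions. Direct search methods for Lipschitz functions use dense sets of directions for the same reason [3].

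Section 4 of [18] also observes that, in the plane, three fixed directions suffice when the generalized gradients have aperture at most 90 degrees. The example given there is $\max\{|x_1|,|x_2|\}$. We ask what becomes of this observation in $\mathbb R^n$ and for wider apertures.

The closest earlier work concerns X-raying and illuminating convex bodies. The method of Bezdek and Kiss [5] inscribes a spherical cap in each cone of admissible directions and then covers the sphere by such caps. By Jung's theorem, this gives an exponential number of directions for each fixed aperture below $\pi/2$. At $\pi/2$ the cone can be an orthant, whose largest inscribed cap has angular radius $\arcsin(1/\sqrt n)$. The method then needs $n^{n/2}$ directions, up to polynomial factors. Rounding the center of the cap to a lattice likewise needs integer vectors of length of order $n$. We know of no better earlier bounds for apertures of $\pi/2$ or more.

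Solid angles of such cones have been studied in [4], [10] and [15]. A solid angle bound shows that random directions work for one cone specified in advance. Here one set must work for all cones at once.

### 1.2 Contribution

Let $n\ge2$ and $\alpha\in[\pi/2,\pi)$. Let $N(n,\alpha)$ be the least number of probing directions that gives GPE for all functions of aperture at most $\alpha$.

Our main result, Theorem 1, is that the nonzero integer vectors of length at most $62\sqrt n/\cos^2(\alpha/2)$ have this property. For fixed $\alpha$, these vectors are longer by only a constant factor than the $\pm1$ vectors of simultaneous perturbation stochastic approximation [17], which do not have the property. Theorems 2 and 3 show that, for fixed $\alpha$,

$$\frac{\sqrt2}{\cos(\alpha/2)}\le\liminf_{n\to\infty}N(n,\alpha)^{1/n}\le\limsup_{n\to\infty}N(n,\alpha)^{1/n}\le\frac{2+2\sin(\alpha/2)}{\cos(\alpha/2)}.\tag{1}$$

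In particular, $2^{n-1}\le N(n,\pi/2)\le5^n$ for large $n$. The upper bound is achieved by random directions drawn once. The lower bound also holds, at the exponential scale, for the length of a continuously rotating unit probing vector.

Theorem 1 has two ingredients. The first is that a convex set carrying a nearly translation invariant distribution contains a lattice point near the mean. This idea comes from the proof of the Komlós conjecture by Guo, Fang and Lu [9], which builds on [16]. We adapt its simplified form due to Karingula and Lovett [11].

The second ingredient is new: such a distribution exists on the dual of every cone of bounded aperture. The distributions in [9] and [11] live on a cube. Those in [19] live on a symmetric convex body and are obtained from a given isotropic log-concave measure. Ours is a weighted sum of projected Gaussian vectors, and it needs only the bound on angles.

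Section 2 fixes terminology, and Section 3 reduces GPE to a statement about cones. Section 4 constructs the distribution. Section 5 treats integer and random probing sets, and Section 6 proves the lower bounds.

## 2 Definitions

We write $|\cdot|$ for the Euclidean norm, $\overline{\mathcal B}$ for the closed unit ball, and $e_i$ for the standard basis vectors. Throughout, $n\ge2$, $\alpha\in[\pi/2,\pi)$, and

$$s:=\tan(\alpha/2)\ge1,\qquad \eta:=\cos^2(\alpha/2)=\frac1{1+s^2}\le\frac12 .\tag{2}$$

The **dual** of a closed convex cone $K$ is $K^*:=\{x:\langle x,k\rangle\ge0\ \ \forall k\in K\}$. The **solid angle** of a cone $C$ is $\sigma(C):=\operatorname{vol}(C\cap\overline{\mathcal B})/\operatorname{vol}(\overline{\mathcal B})$. For probability measures we use the **total variation distance** $\Delta(\mu,\nu):=\sup_A|\mu(A)-\nu(A)|$. The translate of $\mu$ by a vector $u$ is written $\mu+u$.

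For a locally Lipschitz $f:\mathbb R^n\to\mathbb R$, the Clarke **generalized gradient** $\partial f(x)$ is nonempty, compact and convex. The point $x$ is **stationary** if $0\in\partial f(x)$. See [8] for these notions and for regularity.

The **aperture** of a set is the supremum of the angles between its nonzero elements. We say that $f$ has **aperture at most $\alpha$ on $\mathcal H$** if $\partial f(x)$ does for every nonstationary $x\in\mathcal H$. The maximum norm and the largest eigenvalue of a symmetric matrix have aperture at most $\pi/2$.

An invertible matrix $A$ of condition number at most $s$ maps a cone of aperture at most $\pi/2$ to one of aperture at most $\alpha$. Indeed, $\langle x,y\rangle\ge0$ gives $|x-y|\le|x+y|$, and hence

$$|Ax-Ay|\le s\,|Ax+Ay| .\tag{3}$$

After rescaling so that $|Ax|=|Ay|$, this says that the angle between $Ax$ and $Ay$ is at most $\alpha$. Thus $\|Ax-b\|_\infty$ has aperture at most $\alpha$.

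As in [18, Definition 1], a bounded measurable $\omega:[0,2\pi]\to\mathbb R^{n\times n}$ is **GPE** for $f$ on $\mathcal H$ if, for each nonstationary $x\in\mathcal H$,

$$\inf_z\int_0^{2\pi}z(\theta)^T\omega(\theta)z(\theta)\,d\theta>0,\tag{4}$$

where $z$ ranges over the measurable maps into $\partial f(x)$.

To a set $V=\{v_1,\dots,v_N\}$ of nonzero vectors we attach the continuous signal

$$\omega_V(\theta):=\sin^2\!\Big(\frac{N\theta}2\Big)\frac{v_iv_i^T}{|v_i|^2},\qquad \theta\in\Big[\frac{2\pi(i-1)}N,\frac{2\pi i}N\Big].$$

We call $V$ **$\alpha$-exciting** if $\omega_V$ is GPE for $f$ on $\mathcal H$ whenever $f$ has aperture at most $\alpha$ on $\mathcal H$. Then $N(n,\alpha)$ is the least cardinality of an $\alpha$-exciting set.

## 3 Cone results related to excitation

**Assumption 1** *The set $K\ne\{0\}$ is a closed convex cone in $\mathbb R^n$ of aperture at most $\alpha$, and $C:=K^*$.*

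The interior of $C$ consists of the vectors having positive inner product with every nonzero element of $K$. The next lemma shows that GPE depends only on which of these open cones the signal visits. The order of the directions and the weights in $\omega_V$ play no role.

**Lemma 1**

1. *A finite set $V$ of nonzero vectors is $\alpha$-exciting if it meets $\operatorname{int}C\cup(-\operatorname{int}C)$ for every cone satisfying Assumption 1.*
2. *Let Assumption 1 hold, and let $v:[0,2\pi]\to\mathbb R^n$ be a bounded measurable function that avoids $\operatorname{int}C\cup(-\operatorname{int}C)$. Then there is a convex Lipschitz $f$, of aperture at most $\alpha$ on $\mathbb R^n$, for which $vv^T$ is not GPE on $\{0\}$.*

**Proof.** For $\omega_V$, the infimum in (4) equals

$$\frac\pi N\sum_{i=1}^N\ \min_{\xi\in\partial f(x)}\frac{\langle\xi,v_i\rangle^2}{|v_i|^2}.$$

At a nonstationary point of a function of aperture at most $\alpha$, the cone generated by $\partial f(x)$ satisfies Assumption 1. So one term of the sum is positive, which proves the first claim.

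For the second, let $\mathcal G$ be the convex hull of the unit vectors of $K$. It is compact, and it omits $0$ because $\alpha<\pi$. Put $f(x):=\max_{\xi\in\mathcal G}\langle\xi,x\rangle$. Every $\partial f(x)$ lies in $\mathcal G$, and $\partial f(0)=\mathcal G$. If $v$ lies outside $\operatorname{int}C\cup(-\operatorname{int}C)$, then $\mathcal G\cap v^\perp$ is nonempty by convexity. The map $v\mapsto\mathcal G\cap v^\perp$ has closed graph and compact values, so it has a Borel selection. This selection makes the integral in (4) vanish. ■

Let $\Pi$ denote the nearest point projection onto $C$. The first part of the next lemma is a quantitative form of the classical duality between normal and generating cones [2].

**Lemma 2** *Let Assumption 1 hold.*

1. *There is a continuous $R:\mathbb R^n\to\mathbb R^n$ with $R(x)\pm x\in C$ and $|R(x)|\le s|x|$.*
2. *There is a vector $w$ with $|w|\le\frac43s\sqrt n$ and $\langle w,k\rangle\ge|k|$ for all $k\in K$. In particular, $w+\overline{\mathcal B}\subset C$.*
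3. *For all $x$, $\ |\Pi(x)|^2+|\Pi(-x)|^2\ge2\eta|x|^2$.*

**Proof.** Since $\cos\alpha\le0$, all $k,k'\in K$ satisfy $2\langle k,k'\rangle\ge(|k|^2+|k'|^2)\cos\alpha$. Hence

$$|k-k'|\le s\,|k+k'| .\tag{5}$$

Suppose that the compact convex set $\{(r+x,r-x):|r|\le s|x|\}$ misses $C\times C$. Separation gives $k,k'\in K$ with $s|x||k+k'|+\langle x,k-k'\rangle<0$, contrary to (5). So the element $R(x)$ of least norm in $\{r:r\pm x\in C\}$ exists and has norm at most $s|x|$. The function $|R(\cdot)|$ is finite and convex, hence continuous. Since $C$ is closed and the minimizer is unique, $R$ is continuous.

Next, $\langle R(x),k\rangle\ge|\langle x,k\rangle|$ for $k\in K$. Let $g$ be a standard Gaussian vector and put $w:=\frac43\mathbb E R(g)$. Then $|w|\le\frac43s\sqrt n$ and $\langle w,k\rangle\ge\frac43\sqrt{2/\pi}\,|k|\ge|k|$.

Finally, put $x_\pm:=(R(x)\pm x)/2\in C$. Then $x=x_+-x_-$ and $|x_+|^2+|x_-|^2\le|x|^2/(2\eta)$. We have $\langle x,y\rangle\le\langle\Pi(x),y\rangle$ for every $y\in C$, so

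$$|x|^2\le|\Pi(x)||x_+|+|\Pi(-x)||x_-| .$$

The Cauchy–Schwarz inequality gives the third claim. ■

## 4 A nearly invariant distribution on the dual cone

The function $|\Pi(x)|^2=|x|^2-\operatorname{dist}(x,C)^2$ is convex, with gradient $2\Pi(x)$. Since $\Pi$ is nonexpansive, it has almost everywhere a symmetric derivative $P(x)$ with $0\le P(x)\le I$.

Part 3 of Lemma 2 bounds the mean of $|\Pi|^2$ from below under every centered Gaussian law. By choosing the covariance, we convert this scalar bound into a matrix bound on the mean of $P$. The use of a determinant is modeled on Lewis's lemma [12]. For the identity covariance, the quantity $\Phi$ below is the statistical dimension of [1].

**Lemma 3** *Let Assumption 1 hold and put $\delta:=\eta/2$. There is a positive definite $\Sigma$ such that, for $g\sim\mathcal N(0,\Sigma)$,*

$$\overline P:=\mathbb E P(g)=\delta I+\Sigma^{-1},\qquad \mathbb E|\Pi(g)|^2\le2n .\tag{6}$$

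**Proof.** For positive definite $\Sigma$, let $\Phi(\Sigma):=\mathbb E|\Pi(g)|^2$. Differentiating the Gaussian density and integrating by parts twice shows that $\Phi$ has gradient $\mathbb EP(g)$. Since $\Phi(t\Sigma)=t\Phi(\Sigma)$, it follows that $\Phi(\Sigma)=\operatorname{tr}(\Sigma\,\mathbb EP(g))$.

By Lemma 2 and the symmetry of $g$, we have $\Phi(\Sigma)\ge2\delta\operatorname{tr}\Sigma$. Therefore

$$\Phi(\Sigma)-\delta\operatorname{tr}\Sigma-\log\det\Sigma\ \ge\ \delta\operatorname{tr}\Sigma-\log\det\Sigma .$$

The right side tends to infinity when an eigenvalue of $\Sigma$ tends to zero or infinity. So the left side attains its minimum. Its gradient vanishes there, which is the identity in (6). Multiplying that identity by $\Sigma$ and taking traces gives $\Phi=\delta\operatorname{tr}\Sigma+n\le\Phi/2+n$. ■

The bound $\overline P\ge\delta I$ is the ordinary persistency of excitation condition for the random matrices $P(g)$. We use the resulting exponential stability to absorb a translation into the Gaussian noise, through an integration by parts of Bismut's type [6].

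**Proposition 1** *Let Assumption 1 hold. There is a probability measure $\mu$ concentrated on $C$ such that*

$$\int|x|\,d\mu(x)\le\frac{60\sqrt n}{\eta},\qquad \Delta(\mu,\mu+u)\le\frac{|u|}8\quad\forall u\in\mathbb R^n .\tag{7}$$

**Proof.** Take $\delta$ and $\Sigma$ from Lemma 3, and let $g_0,g_1,\dots$ be independent with law $\mathcal N(0,\Sigma)$. Put $q:=\sqrt{1-2\delta/3}$, and let $\mu$ be the law of

$$X:=7\sum_{j\ge0}q^j\,\Pi(g_j).$$

Since $1-q\ge\delta/3$, we have $\mathbb E|X|\le21\sqrt{2n}/\delta\le60\sqrt n/\eta$. The series converges absolutely almost surely, and $X\in C$.

Fix $u$ and define

$$\xi_0:=u,\qquad \xi_{j+1}:=(I-P(g_j))\,\xi_j .$$

Thus $\xi_j$ depends only on $g_0,\dots,g_{j-1}$. Let $b_j:=\mathbb E|\xi_j|^2$ and $d_j:=\mathbb E\,\xi_j^T\overline P\xi_j$. From $(I-P)^2\le I-P$ and (6),

$$b_{j+1}\le b_j-d_j,\qquad d_j\ge\delta b_j .$$

In particular $b_j\to0$. Moreover, $q^2b_j-b_{j+1}\ge d_j-\frac23\delta b_j\ge d_j/3$. Multiplying by $q^{-2(j+1)}$ and summing, we get

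$$\sum_{j\ge0}q^{-2j}d_j\le3|u|^2 .\tag{8}$$

Let $\psi$ be continuously differentiable, with $|\psi|\le1$ and bounded gradient. Condition on all $g_i$ with $i\ne j$. Then $\xi_j$ is fixed, and $\psi(X)$ is a Lipschitz function of $g_j$. Its derivative along $\xi_j$ is

$$7q^j\langle\nabla\psi(X),P(g_j)\xi_j\rangle=7q^j\langle\nabla\psi(X),\xi_j-\xi_{j+1}\rangle .$$

Gaussian integration by parts, followed by summation over $j<J$, gives

$$\mathbb E\langle\nabla\psi(X),u-\xi_J\rangle=\frac17\,\mathbb E\Big[\psi(X)\sum_{j<J}q^{-j}\,\xi_j^T\Sigma^{-1}g_j\Big].\tag{9}$$

The terms of the last sum are martingale differences. Their variances are $q^{-2j}\,\mathbb E\,\xi_j^T\Sigma^{-1}\xi_j$, which is at most $q^{-2j}d_j$ by (6). By (8), the right side of (9) has absolute value at most $\sqrt3\,|u|/7\le|u|/4$. Letting $J\to\infty$ yields

$$|\mathbb E\langle\nabla\psi(X),u\rangle|\le|u|/4 .$$

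Apply this to $\psi(\cdot+tu)$ and integrate over $t\in[0,1]$. The result is $|\mathbb E\psi(X+u)-\mathbb E\psi(X)|\le|u|/4$. The supremum of the left side over $\psi$ is $2\Delta(\mu,\mu+u)$. ■

## 5 Probing with finitely many directions

### 5.1 A preliminary rounding result

The following is a variant of [11, Lemma 1.4], with lattice points in place of signed sums. The splitting argument is due to Karingula and Lovett. We give the details because our hypotheses and conclusion differ from theirs.

**Lemma 4** *Let $\mu$ be a probability measure on $\mathbb R^d$, with finite first moment and mean $m$, concentrated on a closed convex set $D$. Let $0\le\ell\le d$, and suppose that $\Delta(\mu,\mu+4e_i)\le1/2$ for $i\le\ell$. Then $D$ contains a point $z$ such that*

$$z_i\in\mathbb Z\ \text{ and }\ |z_i-m_i|\le2\quad(i\le\ell),\qquad z_i=m_i\quad(i>\ell).$$

**Proof.** We use induction on $\ell$, for all $d$ at once. When $\ell=0$, take $z=m$.

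Let $\ell\ge1$. For a finite nonnegative measure $\rho$, put $\rho_\pm:=\rho\pm2e_\ell$. Define a measure $T\rho$ on $\mathbb R^d\times\{0,1\}$ by placing $\frac12\max(\rho_+,\rho_-)$ at height $0$ and $\frac12\min(\rho_+,\rho_-)$ at height $1$. The operation $T$ preserves mass and order, and it commutes with translations of $\mathbb R^d$.

Taking $\rho=\min(\mu,\mu+4e_i)$ gives $T\rho\le\min(T\mu,T\mu+4e_i)$. Comparing masses, we obtain $\Delta(T\mu,T\mu+4e_i)\le1/2$ for $i<\ell$. The mean of $T\mu$ is $(m,\beta)$, where

$$\beta=\tfrac12\big(1-\Delta(\mu_+,\mu_-)\big)\ge\tfrac14 .$$

Let $D'$ be the set of $(x,h)\in\mathbb R^d\times[0,1]$ for which some $t\in[-2,2-4h]$ satisfies

$$x+te_\ell\in D,\qquad x+(t+4h)e_\ell\in D .$$

This set is closed and convex. It contains $(x,0)$ if one of the points $x\pm2e_\ell$ lies in $D$, and it contains $(x,1)$ if both do. Hence $T\mu$ is concentrated on $D'$.

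The induction hypothesis gives a point $(x,\beta)\in D'$ whose first $\ell-1$ coordinates are as required, and with $x_i=m_i$ for $\ell\le i\le d$. By the definition of $D'$, the set $D$ contains a subsegment of $x+[-2,2]e_\ell$ of length $4\beta\ge1$. Choose $z$ on this subsegment with $z_\ell\in\mathbb Z$. ■

### 5.2 Integer probing vectors

Define

$$V_{n,\alpha}:=\Big\{z\in\mathbb Z^n:\ 0<|z|\le\frac{62\sqrt n}{\cos^2(\alpha/2)}\Big\}.$$

**Theorem 1** *Let $n\ge2$ and $\alpha\in[\pi/2,\pi)$. For each cone $K$ satisfying Assumption 1 there is a $z\in V_{n,\alpha}$ with*

$$\langle z,k\rangle\ge|k|\qquad\forall k\in K .\tag{10}$$

*Consequently $V_{n,\alpha}$ is $\alpha$-exciting. It has at most $(260/\cos^2(\alpha/2))^n$ elements.*

**Proof.** Take $\mu$ from Proposition 1 and $w$ from Lemma 2. Apply Lemma 4, with $\ell=d=n$, to the measure $\mu+w$ and the set $C+w$. This gives an integer vector $z\in C+w$, which therefore satisfies (10) and is nonzero. Since $s\le1/(2\eta)$ and $2\le1/\eta$,

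$$|z|\le\frac{60\sqrt n}\eta+\frac43s\sqrt n+2\sqrt n\le\frac{62\sqrt n}\eta .$$

Lemma 1 now shows that $V_{n,\alpha}$ is $\alpha$-exciting.

The unit cubes centered at its points have disjoint interiors and lie in a ball of radius $62.25\sqrt n/\eta$. The count follows from $\operatorname{vol}(\sqrt n\,\overline{\mathcal B})\le(2\pi e)^{n/2}$. ■

The theorem gives both a uniform bound on finite differences and a signal for the method of [18].

**Corollary 1** *Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz and let $V=V_{n,\alpha}$.*

1. *Suppose that the convex hull of $\partial f(x+\varepsilon\overline{\mathcal B})$ has aperture at most $\alpha$ and lies at distance $\gamma>0$ from the origin. Then some $v\in V$ satisfies*
$$\frac{f(x+\lambda_1v)-f(x+\lambda_2v)}{\lambda_1-\lambda_2}\ge\gamma$$
*for all $\lambda_1\ne\lambda_2$ in $[-\varepsilon/|v|,\varepsilon/|v|]$.*
2. *Suppose that $f$ is regular and that $\underline f<\overline f$. Suppose that $\mathcal C_1:=\{f\le\overline f\}$ is compact and $\mathcal A_1:=\{f\le\underline f\}$ is nonempty. Suppose that on $\mathcal C_1\setminus\mathcal A_1$ the function has no stationary points and has aperture at most $\alpha$. Then $\mathcal A_1$ is asymptotically stable for*
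$$\dot x\in-\omega_V(t\bmod2\pi)\,\partial f(x),$$
*with basin of attraction containing $\mathcal C_1$.*

**Proof.** By the mean value theorem [8, Theorem 2.3.7], the quotient in the first claim equals $\langle\xi,v\rangle$ for some $\xi\in\partial f(x+\varepsilon\overline{\mathcal B})$. Apply (10) to the cone generated by the convex hull.

Under the remaining hypotheses of the second claim, its conclusion is proved in [18, Proposition 1 and inclusion (22)] for every continuous, periodic, symmetric positive semidefinite signal that is GPE on $\mathcal C_1\setminus\mathcal A_1$. By Theorem 1, $\omega_V$ is such a signal. ■

### 5.3 Random probing vectors

Random directions give a smaller base. Put $t:=\sqrt{1+s^2}$ and

$$b:=2(s+t)=\frac{2+2\sin(\alpha/2)}{\cos(\alpha/2)} .$$

We need only a crude bound on the solid angle. It follows from a Gaussian version of the difference body argument of Rogers and Shephard [14].

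**Lemma 5** *Under Assumption 1, $\sigma(C)\ge(s+t)^{-n}$.*

**Proof.** The map

$$(x,z)\mapsto(y_+,y_-):=\Big(x+\frac{R(z)+z}2,\ x+\frac{R(z)-z}2\Big)$$

is a volume preserving bijection of $\mathbb R^{2n}$, and it takes $C\times\mathbb R^n$ into $C\times C$. Using $2|x||z|\le\frac2t|x|^2+\frac t2|z|^2$, we find

$$|y_+|^2+|y_-|^2\le2|x|^2+2s|x||z|+\frac{t^2}2|z|^2\le\frac{2(s+t)}t|x|^2+\frac{t(s+t)}2|z|^2 .$$

The last two coefficients have product $(s+t)^2$. Integrating the standard Gaussian density over $C\times C$ therefore gives $\sigma(C)^2\ge\sigma(C)(s+t)^{-n}$. Finally, $\sigma(C)>0$ by Lemma 2. ■

We also use two classical facts.

- Among convex bodies in $\mathbb R^n$, the ball minimizes the largest fraction of the volume that can be filled by an inscribed polytope with at most $M$ vertices (Macbeath [13]).
- For an absolute constant $c_1$, the unit sphere of $\mathbb R^n$ can be covered by $M\le c_1n^22^{n/2}$ caps of angular radius $\pi/4$ (see [7]).

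The convex hull of the centers of these caps contains $2^{-1/2}\overline{\mathcal B}$. Hence every convex body contains a polytope with at most $M$ vertices that fills a fraction at least $2^{-n/2}$ of its volume.

**Theorem 2** *There is an absolute constant $c_0$ with the following property. Let $n\ge2$, $\alpha\in[\pi/2,\pi)$ and $N\ge c_0n^4\log(2ns)\,b^n$. Then, outside an event of probability at most $\exp(-2^{n/2})$, a set of $N$ independent uniformly distributed unit vectors is $\alpha$-exciting.*

**Proof.** Multiplying by independent radii, we may take the points to be uniform in $\overline{\mathcal B}$. Put

$$r:=\frac1{2s\sqrt n},\qquad h:=\frac1{4sn^2},\qquad p:=\tfrac14\,2^{-n/2}(s+t)^{-n}.$$

Let $\mathcal Q$ be the family of convex hulls $Q$ of at most $(n+1)M$ points of $h\mathbb Z^n\cap[-2,2]^n$ that satisfy $\operatorname{vol}(Q\cap\overline{\mathcal B})\ge p\operatorname{vol}(\overline{\mathcal B})$. For an absolute constant $c_2$,

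$$\log\#\mathcal Q\le n(n+1)M\log(17sn^2)\le c_2n^42^{n/2}\log(2ns).$$

The probability that some member of $\mathcal Q$ contains no sample point is at most $\#\mathcal Q\cdot e^{-Np}$. With $c_0=4(c_2+1)$, this is at most $\exp(-2^{n/2})$. By Lemma 1, it remains to show that $\operatorname{int}C$ contains a member of $\mathcal Q$ whenever Assumption 1 holds.

By Lemma 2, the point $y:=rw$ satisfies

$$|y|\le1,\qquad y+r\overline{\mathcal B}\subset C .\tag{11}$$

Choose a polytope $Q_0\subset C\cap\overline{\mathcal B}$ with at most $M$ vertices and with volume at least $2^{-n/2}\sigma(C)\operatorname{vol}(\overline{\mathcal B})$. Put $Q_1:=(1-1/n)Q_0+y/n$. Then

$$Q_1\subset\overline{\mathcal B},\qquad Q_1+\frac rn\overline{\mathcal B}\subset C,\qquad \operatorname{vol}(Q_1)\ge p\operatorname{vol}(\overline{\mathcal B}),$$

where the last inequality uses Lemma 5 and $(1-1/n)^n\ge1/4$.

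Each vertex of $Q_1$ is a convex combination of at most $n+1$ corners of a grid cell containing it. The cells have diameter $r/(2n)$, so these corners lie in $\operatorname{int}C$. The convex hull of all the chosen corners contains $Q_1$ and is the required member of $\mathcal Q$. ■

## 6 On the necessity of exponentially many directions

Define

$$N_-:=\frac1{2s}\Big(\frac{\sqrt2}{\cos(\alpha/2)}\Big)^n .$$

**Theorem 3** *Let $n\ge2$ and $\alpha\in[\pi/2,\pi)$.*

1. *Every $\alpha$-exciting set has at least $N_-$ elements.*
2. *Every $\alpha$-exciting set of integer vectors contains a vector of length at least $\sqrt n$.*
3. *Let $v:[0,2\pi]\to\mathbb R^n$ be a continuous curve of unit vectors, of length $L$. If $vv^T$ is GPE on $\mathbb R^n$ for all convex functions of aperture at most $\alpha$, then*
$$L\ge\frac{N_-/3-1}{2sn^{3/2}} .$$

**Proof.** Let $\bar e:=(1,\dots,1)^T/\sqrt n$ and $A:=I+(s-1)\bar e\bar e^T$. By (3), the cone $K:=A^{-1}\mathbb R^n_{\ge0}$ satisfies Assumption 1. Its dual is $C=A\,\mathbb R^n_{\ge0}$.

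We first estimate $\sigma(C)$. Let $u$ be uniform on the part of the unit sphere in $\mathbb R^n_{\ge0}$, and put $\tau:=\langle u,\bar e\rangle^2$. Polar coordinates give

$$\sigma(C)=s\,2^{-n}\,\mathbb E\big(1+(s^2-1)\tau\big)^{-n/2}.$$

Applied to the simplex $\{x\in\mathbb R^n_{\ge0}:\langle x,\bar e\rangle\le1\}$, they also give

$$\mathbb E(2\tau)^{-n/2}=\frac{(2n)^{n/2}}{n!\operatorname{vol}(\overline{\mathcal B})}\le1 .$$

The inequality holds because Stirling's bounds yield $n!\operatorname{vol}(\overline{\mathcal B})\ge\sqrt2\,e^{-1/(6n)}(2\pi n/e)^{n/2}$, and $\pi>e$.

With $\vartheta:=(s^2-1)/(s^2+1)\in[0,1)$ we can write

$$1+(s^2-1)\tau=\frac{(1-\vartheta)+\vartheta\cdot2\tau}{2\eta}.$$

Convexity of $y\mapsto y^{-n/2}$ then gives

$$\sigma(C)\le s\,2^{-n}(2\eta)^{n/2}=\frac1{2N_-}.\tag{12}$$

By Lemma 1, an $\alpha$-exciting set with $N$ elements meets $UC\cup(-UC)$ for every orthogonal $U$. Averaging over $U$ gives $2N\sigma(C)\ge1$, which proves the first claim.

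For the second claim, apply Lemma 1 to $K=\mathbb R^n_{\ge0}$. Some vector of the set must have all its coordinates nonzero.

For the third, take $r$ and $y$ as in (11) and put $\varepsilon:=r/n$. Let $C_\varepsilon$ be the union of the rays through the unit vectors within distance $\varepsilon$ of $C$. By (11),

$$(C_\varepsilon\cap\overline{\mathcal B})+y/n\subset C\cap(1+1/n)\overline{\mathcal B},$$

so $\sigma(C_\varepsilon)\le3\sigma(C)$. Choose at most $L/\varepsilon+1$ points on the curve so that every point of the curve is within $\varepsilon$ of one of them. By Lemma 1, the curve meets $UC\cup(-UC)$ for every orthogonal $U$. Hence the chosen points meet $UC_\varepsilon\cup(-UC_\varepsilon)$. Averaging over $U$ gives $6(L/\varepsilon+1)\sigma(C)\ge1$, and (12) completes the proof. ■

Theorems 2 and 3 together prove (1). When $\alpha=\pi/2$, the functions $\|U^Tx\|_\infty$ already force $2^{n-1}$ directions, since their generalized gradients at $U\bar e$ generate the rotated orthants. These functions are the $n$-dimensional form of the example in [18].

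The $\pm1$ vectors are not $\alpha$-exciting for any $\alpha\ge\pi/2$. The orthogonal complement of each of them contains a ray of the circular cone with axis $e_1$ and half-angle $\arcsin(1/\sqrt n)$, and this cone has aperture at most $\pi/2$.

## 7 Conclusion

Any fixed bound below $\pi$ on the aperture of the generalized gradient allows generalized persistency of excitation with a single finite set of probing vectors, chosen without further knowledge of the function. For apertures of $\pi/2$ or more, the least size of the set is exponential in the dimension, and integer vectors of the optimal length order $\sqrt n$ suffice.

Two quantitative gaps remain. The two bases in (1) differ by the factor $\sqrt2\,(1+\sin(\alpha/2))$, which is less than $2\sqrt2$. Also, Theorem 1 uses integer vectors of length of order $\sqrt n/\cos^2(\alpha/2)$, whereas Theorem 3 and a lattice point count force only the order $\sqrt n/\cos(\alpha/2)$ for large $n$.
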